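# Convergence of the covariance reconstruction for a spherically truncated multinormal distribution: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palombi, Toti and Filippini recover the covariance matrix of a centered normal vector from its second moments inside a Euclidean ball by means of a fixed point iteration. Their convergence proof depends on two correlation inequalities, which Mukerjee and Ong established through log-concavity and monotone likelihood ratios. We give a short, self-contained proof that uses none of these tools. As functions of the square radius, the factors by which the eigenvalues are damped solve a closed system of Riccati equations. The monotonicity of the iteration follows from the sign of one derivative in this system. As by-products we obtain both correlation inequalities in strict form, and the exact set of inputs for which the iteration converges.

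## 1. Introduction

Tallis [1] showed in 1963 that truncating $X\sim\mathcal N_v(0,\Sigma)$ to one of its concentration ellipsoids multiplies $\Sigma$ by a known scalar. Truncation to the ball

$$\mathcal B_v(\rho)=\{x\in\mathbb R^v:\ |x|^2\le\rho\}$$

is harder to undo. The eigenvectors of $\Sigma$ are preserved, but each eigenvalue is damped by its own factor, which depends on the whole spectrum. Palombi, Toti and Filippini [2], motivated by examples from beam physics and compositional data, proposed an iteration to invert this damping. Their main result (Propositions 4.1–4.3 of ref. [2]) is that the iterates increase strictly, stay below the true spectrum and converge to it, this being the only fixed point.

The difficult step is to show that the damping factors decrease when the eigenvalues increase. In ref. [2] this is reduced to the *square correlation inequalities*

$$\operatorname{var}(X_k^2)\le 2\lambda_k\,\mathbb E[X_k^2],\qquad \operatorname{cov}(X_j^2,X_k^2)\le0\quad(j\ne k),\tag{1.1}$$

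where $\Sigma=\operatorname{diag}(\lambda)$ and the moments are conditional on $X\in\mathcal B_v(\rho)$. Palombi and Toti [3] treated the first inequality under strong and weak truncation.

The only complete proof of eq. (1.1) known to us is due to Mukerjee and Ong [4]. They first show that a positive combination of independent chi-square variables has a log-concave distribution function, using Ruben's series [5], the Cauchy–Binet formula and an induction on the series coefficients. They then give a likelihood ratio argument for each inequality. The log-concavity can instead be imported from Prékopa's theorem, as in sect. 2 of ref. [3], which shortens the proof but leaves the two likelihood ratio arguments in place.

We bypass eq. (1.1) by keeping the spectrum fixed and letting the ball grow. One application of the divergence theorem gives a closed system of differential equations for the damping factors. Two solutions belonging to ordered spectra are ordered for small balls, and the system prevents them from ever meeting. The proof needs no fourth moments, no derivatives with respect to the eigenvalues and no log-concavity.

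The ingredients have precedents. Eq. (2.6) below appears in ref. [3]. The linear system behind our equations is a form of the centered case of the Pfaffian system that Koyama and Takemura [6] use to compute ball probabilities. The first-contact argument is the classical Müller–Kamke comparison for cooperative systems [7], and scalar Riccati equations are an established tool for ratios of Kummer functions [8]. Our contribution is to observe that the damping factors solve such a cooperative system, and that this settles the convergence.

In sect. 2 we derive the system and compare its solutions, and in sect. 3 we deduce convergence. These two sections contain the whole proof. Sect. 4 gives the by-products. Sect. 5 and Appendix A treat the other analytic result of ref. [2], the chi-square expansions used to evaluate the iteration. We conclude in sect. 6.

## 2. Definitions and set-up

Let $v\ge1$ and $\mathbb R_+=(0,\infty)$. For vectors, $a<b$ means $a_k<b_k$ for every $k$. For $\lambda\in\mathbb R_+^v$, let

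$$\varphi(x)=\prod_{m=1}^v(2\pi\lambda_m)^{-1/2}e^{-x_m^2/2\lambda_m},$$

and define

$$\alpha=\int_{\mathcal B_v(\rho)}\varphi\,dx,\qquad \alpha_k=\int_{\mathcal B_v(\rho)}\frac{x_k^2}{\lambda_k}\,\varphi\,dx,\qquad r_k(\rho;\lambda)=\frac{\alpha_k}{\alpha}.\tag{2.1}$$

Suppose $\Sigma=O\operatorname{diag}(\lambda)O^{\rm T}$ with $O$ orthogonal. Since the ball is invariant under rotations and coordinate reflections, the truncated covariance matrix is $O\operatorname{diag}(\mu)O^{\rm T}$, where

$$\mu_k=\tau_\rho(\lambda)_k:=\lambda_k\,r_k(\rho;\lambda).\tag{2.2}$$

We therefore take $\Sigma$ diagonal. The problem is to recover $\lambda$ from $\mu$ and $\rho$.

### 2.1 Radial equations for the damping factors

A prime denotes the derivative with respect to $\rho$.

**Proposition 2.1 (Radial equations).** *The functions $r_k$ are smooth in $(\rho,\lambda)$ and satisfy $0<r_k<1$. Moreover,*

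$$2r_k'=\frac{1-r_k}{\lambda_k}-\frac{r_k}{\rho}\sum_{j=1}^v(1-r_j),\tag{2.3}$$

$$\lim_{\rho\to0}\frac{r_k}{\rho}=\frac{1}{(v+2)\lambda_k}.\tag{2.4}$$

*Proof.* The substitution $x=\sqrt\rho\,y$ gives

$$\frac{r_k}{\rho}=\frac1{\lambda_k}\,\frac{\int_{\mathcal B_v(1)}y_k^2\,\varphi(\sqrt\rho\,y)\,dy}{\int_{\mathcal B_v(1)}\varphi(\sqrt\rho\,y)\,dy}.$$

This shows smoothness and positivity. It also gives eq. (2.4), since the mean of $y_k^2$ over the unit ball is $1/(v+2)$.

Let $S$ be the sphere $|x|^2=\rho$, with surface measure $dS$ (counting measure if $v=1$). For continuous $f$, polar coordinates give

$$\Big(\int_{\mathcal B_v(\rho)}f\,dx\Big)'=\frac1{2\sqrt\rho}\int_Sf\,dS.$$

Since $\partial(x_k\varphi)/\partial x_k=(1-x_k^2/\lambda_k)\varphi$, the divergence theorem yields

$$\alpha-\alpha_k=\frac1{\sqrt\rho}\int_Sx_k^2\,\varphi\,dS=2\lambda_k\alpha_k'.\tag{2.5}$$

The middle term is positive, so $r_k<1$. Summing the first equality over $k$, with $|x|^2=\rho$ on $S$, gives

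$$\sum_{j=1}^v(\alpha-\alpha_j)=\sqrt\rho\int_S\varphi\,dS=2\rho\,\alpha'.\tag{2.6}$$

Inserting eqs. (2.5) and (2.6) into $r_k'=\alpha_k'/\alpha-r_k\,\alpha'/\alpha$ gives eq. (2.3). ∎

### 2.2 Monotonicity of the damping factors

**Proposition 2.2 (Comparison).** *If $\lambda<\tilde\lambda$, then $r_k(\rho;\lambda)>r_k(\rho;\tilde\lambda)$ for all $k$ and all $\rho>0$.*

*Proof.* Set $\Delta_k(\rho)=r_k(\rho;\lambda)-r_k(\rho;\tilde\lambda)$. By eq. (2.4), all the $\Delta_k$ are positive for small $\rho$. If the claim fails, there is a smallest $\rho_0>0$ at which one of them, say $\Delta_k$, vanishes. Then $\Delta_k'(\rho_0)\le0$, and $\Delta_j(\rho_0)\ge0$ for every $j$.

At $\rho_0$ the two $k$-th damping factors have a common value $r\in(0,1)$. Subtracting the two copies of eq. (2.3) gives

$$2\Delta_k'(\rho_0)=(1-r)\Big(\frac1{\lambda_k}-\frac1{\tilde\lambda_k}\Big)+\frac r{\rho_0}\sum_{j=1}^v\Delta_j(\rho_0)>0,$$

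a contradiction. ∎

## 3. Convergence of the fixed point iteration

Fix $\rho>0$ and $\mu\in\mathbb R_+^v$. The iteration of ref. [2] is

$$\lambda^{(0)}=\mu,\qquad\lambda^{(n+1)}=T(\lambda^{(n)}),\qquad T_k(\lambda)=\frac{\mu_k}{r_k(\rho;\lambda)}.\tag{3.1}$$

The map $T$ is continuous on $\mathbb R_+^v$, and its fixed points are exactly the solutions of $\tau_\rho(\lambda)=\mu$.

**Theorem 3.1 (Palombi, Toti and Filippini).** *Let $v\ge1$, $\rho>0$, $\lambda^*\in\mathbb R_+^v$ and $\mu=\tau_\rho(\lambda^*)$. Then $\lambda^*$ is the only fixed point of $T$,*

$$\lambda^{(0)}<\lambda^{(1)}<\lambda^{(2)}<\dots<\lambda^*,\qquad\text{and}\qquad\lim_{n\to\infty}\lambda^{(n)}=\lambda^*.$$

By Propositions 2.1 and 2.2, for every $\mu\in\mathbb R_+^v$ we have

$$\mu<T(\lambda)\ \text{ for all }\lambda,\qquad\qquad\lambda<\tilde\lambda\ \Longrightarrow\ T(\lambda)<T(\tilde\lambda).\tag{3.2}$$

We prove the theorem in three steps, as in ref. [2].

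**Proposition 3.1 (Growth).** *$\lambda^{(n)}<\lambda^{(n+1)}$ for all $n\ge0$.*

*Proof.* Apply $T$ $n$ times to the inequality $\mu<T(\mu)$. ∎

**Proposition 3.2 (Upper bound).** *If $\lambda^*$ is a fixed point of $T$, then $\lambda^{(n)}<\lambda^*$ for all $n\ge0$.*

*Proof.* Apply $T$ $n$ times to the inequality $\mu<T(\lambda^*)=\lambda^*$. ∎

**Proposition 3.3 (Uniqueness).** *The map $\tau_\rho$ is injective, so $T$ has at most one fixed point.*

*Proof.* We use the standard argument for exponential families [9]. Let $\tau_\rho(\lambda)=\tau_\rho(\tilde\lambda)$, and let $p,\tilde p$ be the corresponding truncated densities. On the ball,

$$\log\frac p{\tilde p}=\text{const}+\frac12\sum_{k=1}^v\Big(\frac1{\tilde\lambda_k}-\frac1{\lambda_k}\Big)x_k^2.\tag{3.3}$$

The two densities give the same integral to $1$ and to each $x_k^2$. Hence

$$\int_{\mathcal B_v(\rho)}(p-\tilde p)\log\frac p{\tilde p}\,dx=0.$$

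The integrand is continuous and non-negative, and it vanishes only where $p=\tilde p$. Thus the polynomial in eq. (3.3) vanishes on the ball, and $\lambda=\tilde\lambda$. ∎

*Proof of Theorem 3.1.* By Propositions 3.1 and 3.2, the sequence increases to a limit in $\mathbb R_+^v$. The limit is a fixed point by continuity of $T$, and it equals $\lambda^*$ by Proposition 3.3. ∎

**Remark 3.1.** Repeated eigenvalues cause no ambiguity in recovering $\Sigma$. The map $\tau_\rho$ is injective and commutes with permutations of the coordinates, so $\mu_j=\mu_k$ implies $\lambda_j^*=\lambda_k^*$. Any orthonormal eigenbasis of the truncated matrix may therefore be used.

## 4. Two by-products

From here on, $\mathbb E$, $\operatorname{var}$ and $\operatorname{cov}$ are conditional on $X\in\mathcal B_v(\rho)$.

### 4.1 Square correlation inequalities

Ref. [2] also asserts that the damping factors have no stationary points in the eigenvalues. Our proof did not need this, but it follows from the same equations.

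**Corollary 4.1 (Strict inequalities).** *We have $\partial r_k/\partial\lambda_i<0$ for all $i,k$. Equivalently, both inequalities in eq. (1.1) hold strictly.*

*Proof.* Fix $i$ and put $u_k=\partial r_k/\partial\lambda_i$. By Proposition 2.2 and continuity, $r_k$ is non-increasing in $\lambda_i$, so $u_k\le0$ for all $k$ and $\rho$.

Suppose $u_k(\rho_0)=0$. Then $\rho_0$ is a maximum point of $u_k$, so $u_k'(\rho_0)=0$. Differentiating eq. (2.3) in $\lambda_i$ gives, at $\rho_0$,

$$0=-\delta_{ik}\frac{1-r_k}{\lambda_k^2}+\frac{r_k}{\rho_0}\sum_{j=1}^vu_j.$$

For $k=i$ the right side is negative, so $u_i$ never vanishes. The right side is then negative for every $k$, so no $u_k$ vanishes.

The equivalence with the strict form of eq. (1.1) follows from

$$2\lambda_i^2\lambda_k\,\frac{\partial r_k}{\partial\lambda_i}=\operatorname{cov}(X_i^2,X_k^2)-2\delta_{ik}\lambda_k\,\mathbb E[X_k^2],$$

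which is obtained by differentiating under the integral sign. ∎

### 4.2 Domain of the reconstruction

In sect. 3.2 of ref. [2], the range of $\tau_\rho$ is identified with a polytope on numerical evidence. We confirm this description, except that the boundary must be excluded. Put

$$D_k(\mu)=\rho-2\mu_k-\sum_{j=1}^v\mu_j.$$

**Proposition 4.1 (Admissible inputs).** *A vector $\mu\in\mathbb R_+^v$ lies in the range of $\tau_\rho$ if and only if $D_k(\mu)>0$ for all $k$. For any other $\mu\in\mathbb R_+^v$, the sequence in eq. (3.1) is unbounded.*

*Proof.* The function $(\rho-|x|^2)x_k\varphi$ vanishes on the sphere, so its $x_k$-derivative integrates to zero over the ball. This gives

$$D_k(\tau_\rho(\lambda))=\mathbb E\Big[(\rho-|X|^2)\frac{X_k^2}{\lambda_k}\Big],\qquad\text{whence}\qquad0<D_k(\tau_\rho(\lambda))<\rho\,r_k(\rho;\lambda).\tag{4.1}$$

The condition is therefore necessary.

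Now take any $\mu\in\mathbb R_+^v$. By Proposition 3.1, $\tau_\rho(\lambda^{(n)})_k=\mu_k\lambda_k^{(n)}/\lambda_k^{(n+1)}<\mu_k$. Since $D_k$ is decreasing in each argument, eq. (4.1) gives

$$D_k(\mu)<D_k(\tau_\rho(\lambda^{(n)}))<\rho\,r_k(\rho;\lambda^{(n)})=\frac{\rho\,\mu_k}{\lambda_k^{(n+1)}}.$$

If every $D_k(\mu)$ is positive, the sequence is thus bounded. Whenever it is bounded, it increases to a fixed point of $T$, and $\mu$ lies in the range. This proves both remaining claims. ∎

## 5. Chi-square expansions of the Gaussian integrals

To evaluate $T$ and its Jacobian, Theorem 5.1 of ref. [2] extends Ruben's expansion of $\alpha$ to moments of order two and four. That result is independent of the convergence proof. We state it for all even moments at once, which removes the case distinctions.

Let $q_1,\dots,q_v\ge0$ be integers with sum $N$, and let $s>0$. Let $F_d$ be the chi-square distribution function with $d$ degrees of freedom, and let $\mathbb M$ be the uniform average over unit vectors $u\in\mathbb R^v$. Put

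$$\gamma_i=1-\frac s{\lambda_i},\qquad\eta=\max_i|\gamma_i|,\qquad Q(x)=\sum_{i=1}^v\Big(\frac1{\lambda_i}-\frac1s\Big)x_i^2.$$

**Theorem 5.1 (Ruben-type expansions).** *Uniformly for $\rho$ in bounded intervals,*

$$\int_{\mathcal B_v(\rho)}\prod_i\Big(\frac{x_i^2}{\lambda_i}\Big)^{q_i}\varphi\,dx=\sum_{m=0}^\infty c_m\,F_{v+2(m+N)}(\rho/s),\tag{5.1}$$

*where*

$$c_m=\frac{2^N}{m!}\,\frac{s^{v/2+m}}{\prod_i\lambda_i^{1/2}}\,\frac{\Gamma(v/2+m+N)}{\Gamma(v/2)}\;\mathbb M\Big[(-Q)^m\prod_i\Big(\frac{s\,u_i^2}{\lambda_i}\Big)^{q_i}\Big].\tag{5.2}$$

*For $\eta|z|<1$, and with $(-1)!!=1$,*

$$\sum_{m=0}^\infty c_mz^m=\psi(z):=\prod_i(2q_i-1)!!\,\Big(\frac{s/\lambda_i}{1-\gamma_iz}\Big)^{q_i+1/2}.\tag{5.3}$$

*Finally, $c_0=\psi(0)$ and, for $m\ge1$,*

$$c_m=\frac1{2m}\sum_{\ell=0}^{m-1}g_{m-\ell}\,c_\ell,\qquad g_m=\sum_i(2q_i+1)\gamma_i^m.\tag{5.4}$$

The proof is in Appendix A. The cases $N=1,2$ give Theorem 5.1 of ref. [2], with one correction: the factor $1+2\delta_{jk}$ in its closed formula for $c_{jk;m}$ must be dropped. The spherical average already accounts for it, as the case $m=0$ and $\mathbb M[u_k^4]=3/(v(v+2))$ show. The generating functions and recursions given there are unaffected.

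## 6. Conclusions

The reconstruction converges because the right side of eq. (2.3) decreases in $\lambda_k$ and increases in each $r_j$ with $j\ne k$. These signs make $T$ order preserving, and the injectivity of the moment map identifies the limit of the iterates. The square correlation inequalities, previously the hardest input to the proof, become a consequence of the same equations.

## Appendix A. Proof of Theorem 5.1

The method is Ruben's [5], as adapted in ref. [2]. We obtain the expansion and its generating function from a single integral.

For a homogeneous polynomial $P$ of degree $2p$ and $0<\rho\le\infty$, polar coordinates give

$$\int_{\mathcal B_v(\rho)}P\,e^{-|x|^2/2s}dx=(2\pi s)^{v/2}(2s)^p\,\frac{\Gamma(v/2+p)}{\Gamma(v/2)}\,\mathbb M[P]\,F_{v+2p}(\rho/s).\tag{A.1}$$

Let $w(x)=\prod_i(x_i^2/\lambda_i)^{q_i}(2\pi\lambda_i)^{-1/2}$. Expand $e^{-zQ/2}$ in powers of $z$ and apply eq. (A.1) to $P=w\,(-Q/2)^m/m!$. This yields

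$$\int_{\mathcal B_v(\rho)}w\,e^{-zQ/2}\,e^{-|x|^2/2s}dx=\sum_{m=0}^\infty c_mz^mF_{v+2(m+N)}(\rho/s),\tag{A.2}$$

with $c_m$ as in eq. (5.2). Since $|Q(x)|\le\eta|x|^2/s$, the absolute values of the terms under the integral sum to at most $w\,e^{-(1-\eta|z|)|x|^2/2s}$. Termwise integration is therefore valid, with absolute convergence, whenever $\rho<\infty$ or $\eta|z|<1$.

At $z=1$, eq. (A.2) is eq. (5.1). The convergence is uniform on bounded intervals because it is absolute and each $F_d$ is increasing.

At $\rho=\infty$ and real $z$ with $\eta|z|<1$, the left side of eq. (A.2) is a product of one-dimensional Gaussian moments with variances $s/(1-\gamma_iz)$. It equals $\psi(z)$, which proves eq. (5.3) for real $z$, and for complex $z$ by analyticity.

Finally,

$$\frac{2z\,d\psi/dz}{\psi}=\sum_i\frac{(2q_i+1)\gamma_iz}{1-\gamma_iz}=\sum_{m\ge1}g_mz^m.$$

Multiplying by $\psi$ and comparing coefficients gives eq. (5.4). ∎
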